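# Knowledge Representation Formalisms without Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal knowledge representation formalisms, in the sense of Zhang, Jiang and Quan, give every knowledge base infinitely many theories. We ask whether expressive power alone forces this redundancy: can a formalism represent each recursively enumerable knowledge base exactly once? If the database signature has a closed-world predicate of positive arity, the answer is yes for every query language. If all predicates are open-world and the query language contains ground atoms of infinitely many predicates, the answer is yes exactly when joint satisfiability of all constant renamings of a query is decidable. Among prefix classes over a relational signature with infinitely many predicates of each arity, this holds precisely for the subclasses of the Bernays–Schönfinkel–Ramsey and Ackermann classes. For open-world databases and guarded two-variable queries with constants, the answer is no, already over six predicates, although implication between these queries is decidable. In every case, all redundancy can be confined to the knowledge base that entails every query on every database.

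## Introduction

The same knowledge can usually be written down in many ways. Formalisms that avoid this, such as reduced binary decision diagrams over a fixed variable order (Bryant 1986), are valued because equivalence becomes a comparison of expressions. Their expressive power is modest, and it is natural to wonder whether it has to be.

Zhang, Jiang and Quan (2025) introduced a framework in which this question can be made precise. A knowledge base (KB) is a set of database–query pairs with five closure properties, and a knowledge representation formalism (KRF) is an effective way of naming KBs by theories. A KRF is *expressively complete* if it names all recursively enumerable KBs, and *universal* if every KRF can be translated into it. They constructed a KRF with both properties and proved that all universal KRFs are recursively isomorphic. Their proof uses padding, and it follows that a universal KRF names every KB infinitely often.

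We ask whether expressive completeness alone forces any repetition. For plain recursively enumerable sets it does not (Friedberg 1958). KBs, however, are closed under logical implication and under all renamings of constants, so even the equality of two finitely generated KBs can be undecidable. The answer turns out to depend on two particular features of the framework: constant renaming, and the distinction between closed-world and open-world predicates.

This work makes three contributions.

1. Assuming that no finitely generated KB is maximal among the nontrivial ones, we prove that repetition can be avoided iff one can decide whether a finite set generates the trivial KB. Consequently, one closed-world predicate of positive arity suffices, even for full first-order queries.
2. For open-world databases, we turn this criterion into a satisfiability problem and classify all prefix classes, over a relational signature with infinitely many predicates of each arity. The boundary differs from that of the classical decision problem: the two-variable fragment, the guarded fragment and the Gödel class all lie on the negative side.
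3. With no assumption on databases or queries, we construct an expressively complete KRF that repeats only the trivial KB. It is not universal, so the two notions of maximal strength never coincide.

## Conventions and Notations

All signatures are recursive and contain a fixed countably infinite set $\Delta$ of constants. A signature is *relational* if it has no other function symbols. A *renaming* is an injection $\tau:\Delta\to\Delta$. Implication $\vDash$ is ordinary first-order implication.

Finite objects are identified with their codes in $\mathbb N$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. We write "r.e." for "recursively enumerable" and $W_i$ for the $i$-th r.e. set. A further subscript $s$ denotes the finite part enumerated in $s$ steps. A *listing* of a family of sets is a uniformly r.e. sequence whose members are exactly the sets in the family.

Let $S_i$ be the set of all $e$ for which the column $\{y:\langle e,y\rangle\in W_i\}$ is finite. For every $\Sigma^0_2$ relation $\rho$ there is a recursive function $f$ with $S_{f(i)}=\{e:\rho(i,e)\}$; see Rogers (1967). Note that inequality of r.e. sets is $\Sigma^0_2$.

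Given $i$, we call $n=\langle e,t\rangle$ *cancelled* unless $t$ is the least stage by which the whole $e$-th column has been enumerated. The set of cancelled numbers is r.e. uniformly in $i$. If $e\in S_i$, exactly one number $\langle e,t\rangle$ is uncancelled. If $e\notin S_i$, none is.

## Framework

We recall the definitions of Zhang, Jiang and Quan (2025).

**Databases and Queries.** Each predicate of a relational database signature $\sigma_D$ is either closed-world (CWA) or open-world (OWA). We identify a database with its finite consistent set of observed ground literals. Thus the value $-1$ of the original definition is reserved for unobserved CWA-atoms. A database $D'$ *extends* $D$ if $D\subseteq D'$ and $D'\setminus D$ contains only OWA-literals. We fix $\mathscr D$ as the class of all databases or the class of positive ones.

A *query language* $\mathscr Q$ is a recursive class of first-order sentences over a signature $\sigma_Q$ without CWA-predicates. It is closed under conjunction and renaming, and it contains a non-tautology. We fix $\mathscr Q$ and put $\Omega:=\mathscr D\times\mathscr Q$.

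**Knowledge Bases.** A *KB* is a set $K\subseteq\Omega$ with the following properties:

1. $K$ contains every pair in $\Omega$ whose query is a tautology;
2. if $(D,\phi)\in K$, $\psi\in\mathscr Q$ and $\phi\vDash\psi$, then $(D,\psi)\in K$;
3. if $(D,\phi),(D,\psi)\in K$, then $(D,\phi\wedge\psi)\in K$;
4. if $(D,\phi)\in K$ and $D'\in\mathscr D$ extends $D$, then $(D',\phi)\in K$;
5. if $(D,\phi)\in K$, then $(\tau(D),\tau(\phi))\in K$ for every renaming $\tau$.

For $A\subseteq\Omega$, let $\mathit{cl}(A)$ be the least KB containing $A$, and let
$$A[D]:=\{\tau(\phi):(D_0,\phi)\in A,\ \tau\text{ is a renaming, and } D\text{ extends }\tau(D_0)\}.$$

**Lemma 1.** *For $(D,\psi)\in\Omega$, we have $(D,\psi)\in \mathit{cl}(A)$ iff $A[D]\vDash\psi$.*

*Proof.* The "if" direction follows from compactness and Properties 1–5. Conversely, the set of pairs with $A[D]\vDash\psi$ contains $A$ and clearly has Properties 1–4. For Property 5, replace $\tau$ by a permutation $\rho$ that agrees with it on the constants of $D$ and $\psi$, and use $A[\rho(D)]=\rho(A[D])$. ∎

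Hence every element of $\mathit{cl}(A)$ lies in the closure of a finite subset of $A$, and $\mathit{cl}(A)$ is r.e. uniformly in an enumeration of $A$. In particular, $K_e:=\mathit{cl}(W_e\cap\Omega)$ is a listing of all r.e. KBs. We also fix a recursive enumeration $x_0,x_1,\dots$ of $\Omega$.

**Definition 1.** A set $A\subseteq\Omega$ is *trivial* if $\mathit{cl}(A)=\Omega$. A KB is *finitely generated* if it is the closure of a finite set. The pair $(\mathscr D,\mathscr Q)$ is *extensible* if every nontrivial finitely generated KB is properly contained in another nontrivial finitely generated KB.

**Formalisms.** A *KRF* is a mapping $\Gamma$ from a recursive set of *theories* to KBs such that the relation $x\in\Gamma(\pi)$ is r.e. It is *expressively complete* if its range consists of all r.e. KBs. It is *universal* if every KRF has the form $\Gamma\circ p$ with $p$ recursive. Theories $\pi$ and $\omega$ are *equivalent* if $\Gamma(\pi)=\Gamma(\omega)$.

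The following notion is the subject of this paper.

**Definition 2.** A KRF is *irredundant* if no two distinct theories of it are equivalent.

## Irredundant KRFs

Our main theorem locates the obstacle to irredundancy in a single KB, the trivial one.

**Theorem 1.** *Consider the following statements about $(\mathscr D,\mathscr Q)$.*

1. *There is an irredundant expressively complete KRF.*
2. *There is an expressively complete KRF in which equivalence is decidable.*
3. *There is a KRF whose range consists of exactly the nontrivial r.e. KBs.*
4. *Triviality of finite subsets of $\Omega$ is decidable.*

*The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ always hold. If $(\mathscr D,\mathscr Q)$ is extensible, all four statements are equivalent.*

The substance is the implication $4\Rightarrow1$. To prepare for it, assume until the end of the proof of Lemma 3 that $(\mathscr D,\mathscr Q)$ is extensible and that Statement 4 holds.

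The usual way to remove repetitions is to try to copy each set and, when an attempt turns out to be a duplicate, to enlarge it to a set not yet used. Here we cannot test whether a KB has been used, or even whether adding a pair changes it. We therefore set aside a family of maximal KBs. A failed attempt will grow toward one of them, and maximality will make it leave every competitor after finitely many steps.

Call a subset of $\Omega$ *safe* if it has no trivial finite subset. A finite set is safe iff it is nontrivial, and the closure of a safe set is safe. For a safe finite set $A$, define
$$A^0:=A,\qquad A^{k+1}:=\begin{cases}A^k\cup\{x_k\}&\text{if this set is safe,}\\ A^k&\text{otherwise,}\end{cases}\qquad G(A):=\bigcup_k A^k .$$
Then $G(A)$ is a maximal safe set, and hence a KB. It is recursive uniformly in $A$. We need two further facts.

**(G1)** *$G(A)$ is not finitely generated.* Otherwise, extensibility would give a larger safe KB.

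**(G2)** *If $B$ is finite and $A\subseteq B\subseteq G(A)$, then $G(B)=G(A)$.* Indeed, $A^k\subseteq B^k\subseteq G(A)$ by induction on $k$. If $x_k\in G(A)$, both constructions accept it. If not, $A^k\cup\{x_k\}$ is trivial and both reject it.

Applying (G2) to $A\cup B$, we see that $G(A)=G(B)$ iff $A\subseteq G(B)$ and $B\subseteq G(A)$. This condition is decidable. By keeping the least code in each equivalence class, we obtain an irredundant KRF whose range is
$$\mathcal G:=\{G(A):A\text{ is safe and finite}\}.$$
Let $\mathcal F$ be the family of safe r.e. KBs outside $\mathcal G$. By (G1), it contains every safe finitely generated KB.

**Lemma 2.** *$\mathcal F$ has a listing.*

*Proof.* We list KBs of two kinds.

For every $e$, every safe finite $A$ and every $w\in G(A)$, list the closure of
$$\bigcup\{K_{e,s}\cap G(A): w\notin K_{e,s}\}.$$
If $w\in K_e$, this KB is safe and finitely generated. Otherwise it is the KB $K_e\cap G(A)$, which is a proper subset of $G(A)$ and so is not a maximal safe set. In both cases it belongs to $\mathcal F$.

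Next, for every $e$, call $s$ a *turn* if $K_{e,s+1}$ is safe and $G(K_{e,s+1})\ne G(K_{e,s})$. This condition is decidable. List the closure of
$$\bigcup\{K_{e,s+1}:s\text{ is a turn}\}.$$
If there are finitely many turns, this KB is safe and finitely generated. If there are infinitely many, it equals $K_e$ and is safe. It is not of the form $G(A)$, since then $A\subseteq K_{e,s}\subseteq G(A)$ for all large $s$, and (G2) would exclude further turns. So it belongs to $\mathcal F$.

Finally, let $K_e\in\mathcal F$. If it has infinitely many turns, it is listed as a KB of the second kind. Otherwise there is an $A$ with $G(K_{e,s})=G(A)$ for all large $s$. Then $K_e\subsetneq G(A)$, and any $w\in G(A)\setminus K_e$ lists it as a KB of the first kind. ∎

**Lemma 3.** *$\mathcal F$ has a listing without repetition.*

*Proof.* Let $L_0,L_1,\dots$ list $\mathcal F$. Take any index $i$, with its associated cancelled numbers. We define $J_n\in\mathcal F$ by recursion on $n=\langle e,t\rangle$.

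If $n$ is uncancelled, let $J_n:=L_e$. If $n$ is found to be cancelled at stage $s$, put $A:=L_{e,s}$ and $J_n:=\mathit{cl}(A^k)$, where $k$ is least such that $A^k$ is contained in none of
$$L_0,\dots,L_n,\ J_0,\dots,J_{n-1}.\tag{1}$$
Such a $k$ exists. Indeed, $G(A)$ is a maximal safe set outside $\mathcal F$, so no member of $\mathcal F$ contains it. The resulting $J_n$ is safe and finitely generated, so it belongs to $\mathcal F$.

The sets $J_n$ are r.e. uniformly in $i$ and $n$. To enumerate $J_n$, copy $L_e$ until $n$ is cancelled. Then enumerate $\mathit{cl}(A^0)$, and start enumerating $\mathit{cl}(A^{k+1})$ as soon as $A^k$ is seen to lie in one of the sets (1).

Now let $\rho(i,e)$ state that

- $L_e\ne L_j$ for all $j<e$, and
- $L_e\ne J_n$ for all cancelled $n<e$.

This relation is $\Sigma^0_2$. Choose a recursive $f$ with $S_{f(i)}=\{e:\rho(i,e)\}$. By Kleene's recursion theorem, fix $i$ with $W_i=W_{f(i)}$. For this index, $e\in S_i$ iff $\rho(i,e)$.

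Every $K\in\mathcal F$ occurs among the $J_n$. To see this, take the least $e$ with $L_e=K$. If $e\in S_i$, then $K=J_n$ for an uncancelled $n=\langle e,t\rangle$. Otherwise $\rho(i,e)$ fails, so $K=J_n$ for a cancelled $n<e$.

It remains to show that $J_m\ne J_n$ for $m\ne n$.

- If both numbers are uncancelled, their first coordinates are distinct elements of $S_i$, and the first clause of $\rho$ applies.
- If both are cancelled and $m<n$, then $J_n\not\subseteq J_m$ by (1).
- Suppose $m=\langle e,t\rangle$ is uncancelled and $n$ is cancelled. If $e\le n$, then $J_n\not\subseteq L_e=J_m$ by (1). If $n<e$, the second clause of $\rho$ applies. ∎

We can now prove the theorem.

*Proof of Theorem 1.* The implication $1\Rightarrow2$ is immediate. For $2\Rightarrow3$, delete all theories equivalent to a fixed theory of $\Omega$.

For $3\Rightarrow4$, let $\Gamma$ be as in Statement 3. If no finite set is trivial, there is nothing to prove. Otherwise fix a trivial finite set $A_0$. A finite set $A$ is trivial iff $A_0\subseteq\mathit{cl}(A)$, and it is nontrivial iff $A\subseteq\Gamma(\pi)$ for some theory $\pi$. Both conditions are r.e.

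For $4\Rightarrow1$, take the disjoint union of the irredundant KRFs for $\mathcal F$ and $\mathcal G$. It names every safe r.e. KB once. The only KB that can be unsafe is $\Omega$, and if it is unsafe we add one theory for it. ∎

If $\Omega$ is not finitely generated, then no finite set is trivial. Statement 4 and extensibility both hold in that case, which gives our first application.

**Corollary 1.** *If $\sigma_D$ contains a CWA-predicate of positive arity, then there is an irredundant expressively complete KRF for every query language.*

*Proof.* Let $A$ be finite. Choose a positive database $D$ with more CWA-facts than any database in $A$. Renaming and extension preserve the number of CWA-facts, so $A[D]=\emptyset$. As $\mathscr Q$ contains a non-tautology, $A$ is nontrivial by Lemma 1. ∎

Extensibility cannot be omitted from Theorem 1.

**Example 1.** Let $\sigma_D$ have no predicates. Let $\chi_0,\chi_1,\dots$ enumerate the sentences over one binary predicate without equality or constants. Take new predicates $P$ and $p$ of arities 1 and 0. Let $\alpha_e$ state that exactly $e$ elements satisfy $P$, put $\beta_e:=\alpha_e\wedge(\chi_e\vee p)$, and let $\mathscr Q$ consist of the conjunctions of these sentences.

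A finite set is trivial iff it involves two different indices $e$, so Statement 4 holds. The KBs containing $(\emptyset,\alpha_e)$ are its closure, the closure of $(\emptyset,\beta_e)$, and $\Omega$. Since a satisfiable equality-free sentence has an infinite model, the first two coincide iff $\chi_e$ is valid. In an irredundant expressively complete KRF, the existence of three theories containing $(\emptyset,\alpha_e)$ would be an r.e. condition equivalent to the invalidity of $\chi_e$. So no such KRF exists.

If we allow the trivial KB to be repeated, no assumption is needed.

**Theorem 2.** *For every $(\mathscr D,\mathscr Q)$, there is an expressively complete KRF in which each nontrivial KB has at most one theory and equivalence is r.e.*

*Proof.* If $\Omega$ is not finitely generated, apply Theorem 1. Otherwise fix a trivial finite set $A_0$, and choose $i$ with $S_i=\{e:K_j\ne K_e\text{ for all }j<e\}$. Let $\Gamma(\langle e,t\rangle)$ be $\Omega$ if $\langle e,t\rangle$ is cancelled, and $K_e$ otherwise. This is a KRF, and each r.e. KB is named by exactly one uncancelled number. Two distinct theories are equivalent iff both of their KBs contain $A_0$. ∎

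**Corollary 2.** *For every $(\mathscr D,\mathscr Q)$, some expressively complete KRF admits padding and is not universal.*

*Proof.* Take $\Gamma$ from Theorem 2 and put $\Gamma'(\langle\pi,k\rangle):=\Gamma(\pi)$. This KRF admits padding, that is, infinitely many equivalents of a theory can be found effectively. Its equivalence relation is r.e.

Fix $x\notin\mathit{cl}(\emptyset)$. Consider the KRF that maps $m$ to $\mathit{cl}(\{x\})$ if the $m$-th machine halts, and to $\mathit{cl}(\emptyset)$ otherwise. Translating it into $\Gamma'$ would make non-halting r.e. ∎

Zhang, Jiang and Quan also proved that intertranslatable KRFs with padding are recursively isomorphic. Corollary 2 shows that intertranslatability cannot be weakened there to equality of ranges.

The next theorem gives a second sufficient condition, which does not require extensibility.

**Theorem 3.** *Suppose it is decidable, given a finite $A\subseteq\Omega$ and $x\in\Omega$, whether $x\in\mathit{cl}(A)$. Then there is an irredundant expressively complete KRF.*

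*Sketched Proof.* We divide the finitely generated KBs into infinitely many classes, each of which approximates every KB that is not finitely generated. Each attempt to copy such a KB then works in private classes, where it makes room for itself by displacing other theories upward. The complete proof is in the appendix. ∎

## Open-World KRFs

In this section, **$\sigma_D$ contains no CWA-predicate**. Every database then extends the empty one, so $A$ is trivial iff $A[\emptyset]$ implies every query. Because of Property 5, a query asserted on the empty database acts as an axiom schema.

**Definition 3.** For a finite set $C\subseteq\Delta$, let $\mathit{Inst}_C(\phi)$ be the set of all $\tau(\phi)$ where $\tau$ is a renaming that fixes $C$ pointwise. We call $\phi$ *generically satisfiable* if $\mathit{Inst}_\emptyset(\phi)$ is satisfiable.

For example, $P(c)\wedge\neg P(d)$ is satisfiable but not generically satisfiable. Note that $\mathit{Inst}_C(\phi\wedge\psi)$ is equivalent to $\mathit{Inst}_C(\phi)\cup\mathit{Inst}_C(\psi)$.

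**Theorem 4.** *Suppose $\sigma_D$ has no CWA-predicate. If there is an irredundant expressively complete KRF, then generic satisfiability is decidable for $\mathscr Q$. The converse holds if $\mathscr Q$ contains ground atoms of infinitely many predicates.*

*Proof.* If the whole set $\mathscr Q$ is satisfiable, every query is generically satisfiable. Otherwise, $\{(\emptyset,\phi)\}$ is trivial iff $\phi$ is not generically satisfiable. The first claim thus follows from Theorem 1.

For the converse, let $A$ be finite. If $A[\emptyset]$ is unsatisfiable, then $A$ is trivial. Suppose it is satisfiable, and choose a ground atom $\alpha\in\mathscr Q$ whose predicate does not occur in $A$. Interpreting this predicate as empty shows that $(\emptyset,\alpha)\notin\mathit{cl}(A)$. So $A$ is trivial iff $A[\emptyset]$ is unsatisfiable.

Interpreting the predicate as the full relation instead shows that $(A\cup\{(\emptyset,\alpha)\})[\emptyset]$ is satisfiable. This proves extensibility.

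Finally, $A[\emptyset]$ is either empty or equivalent to $\mathit{Inst}_\emptyset(\phi)$, where $\phi$ is the conjunction of the queries paired with $\emptyset$ in $A$. So triviality is decidable, and Theorem 1 applies. ∎

We now determine where generic satisfiability is decidable. Let $\sigma_0$ consist of $\Delta$ and the predicates $\mathit{Start}$, $\mathit{New}$, $\mathit{Last}$, $\mathit{Add}$, $\mathit{Next}$ and $\mathit{Tile}$, of arities $1,2,2,3,3,4$ respectively.

**Proposition 1.** *Generic satisfiability is undecidable for equality-free guarded two-variable sentences of $\sigma_0$. It is also undecidable for conjunctions of equality-free prenex sentences of $\sigma_0$ with prefixes among $\exists$, $\forall$, $\forall\forall$ and $\forall\exists$.*

*Proof.* Consider tiles $1,\dots,k$ with horizontal and vertical compatibility relations $H$ and $V$. It is undecidable whether they tile the plane (Berger 1966). By compactness, they do so iff they tile every finite square.

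Take distinct constants $c,d,e,f,g_1,\dots,g_k$, and abbreviate
$$\theta_t(c,e):=\mathit{Tile}(x,c,e,g_t)\wedge\bigwedge_{t'\ne t}\neg\mathit{Tile}(x,c,e,g_{t'}),$$
$$\lambda:=\mathit{Last}(x,g_k)\wedge\bigwedge_{t<k}\mathit{Next}(x,g_t,g_{t+1}).$$
Let $\phi$ be the conjunction of the following sentences:
$$\exists x\,\mathit{Start}(x),\qquad \forall x\,(\mathit{Start}(x)\to\mathit{New}(x,c)),\tag{2}$$
$$\forall x\,\big(\mathit{New}(x,c)\to\exists y\,(\mathit{Add}(x,y,c)\wedge\mathit{Last}(y,c))\big),\tag{3}$$
$$\begin{aligned}\forall x\forall y\,\big(\mathit{Add}(x,y,c)\to{}&(\mathit{New}(x,d)\to\mathit{New}(y,d))\\ {}\wedge{}&(\mathit{Last}(x,d)\to\mathit{Next}(y,d,c))\\ {}\wedge{}&(\mathit{Next}(x,d,e)\to\mathit{Next}(y,d,e))\big),\end{aligned}\tag{4}$$
$$\forall x\,\Big(\mathit{Next}(x,c,d)\to\Big(\mathit{Next}(x,e,f)\wedge\lambda\to\!\!\bigvee_{(s,t)\in H,\,(s,u)\in V}\!\!\theta_s(c,e)\wedge\theta_t(d,e)\wedge\theta_u(c,f)\Big)\Big).\tag{5}$$
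This is a guarded two-variable sentence. Its conjuncts have the required prefixes once (3) is put in prenex form.

Suppose $\xi$ tiles the plane. Take as domain $\Delta$ together with all repetition-free words $w=c_1\cdots c_l$ over $\Delta$, and let each constant denote itself. The following atoms, and no others, are true:

- $\mathit{Start}(w)$ for the empty word $w$;
- $\mathit{New}(w,c)$ and $\mathit{Add}(w,wc,c)$ whenever $c$ does not occur in $w$;
- $\mathit{Last}(w,c_l)$ for $l\ge1$, and $\mathit{Next}(w,c_i,c_{i+1})$ for $i<l$;
- $\mathit{Tile}(w,c_i,c_j,c_{l-k+t})$ whenever $l\ge k$ and $\xi(i,j)=t$.

Every renaming of (2)–(4) holds, because renamings keep $c$ and $d$ distinct. The premises of a renaming of (5) force $g_1,\dots,g_k$ to be the last $k$ letters of $w$. Its conclusion then holds because $\xi$ is a tiling.

Conversely, take a model of $\mathit{Inst}_\emptyset(\phi)$, a number $n$, and distinct constants $c_1,\dots,c_l$ with $l=2n+2+k$. By (2)–(4) and induction on $i$, there are elements $w_0,\dots,w_l$ such that

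- $\mathit{New}(w_i,c_j)$ holds for $j>i$;
- $\mathit{Last}(w_i,c_i)$ holds for $i\ge1$;
- $\mathit{Next}(w_i,c_j,c_{j+1})$ holds for $1\le j<i$.

For $1\le i,j\le n$, apply (5) at $x=w_l$ with
$$(c,d,e,f)=(c_i,c_{i+1},c_{n+1+j},c_{n+2+j}),\qquad g_t=c_{2n+2+t}.$$
These constants are distinct. Give the cell $(i,j)$ the unique tile $t$ for which $\theta_t(c_i,c_{n+1+j})$ holds. By (5), this tiles the $n\times n$ square. ∎

**Corollary 3.** *Suppose $\sigma_D$ has no CWA-predicate and $\mathscr Q$ contains all equality-free guarded two-variable sentences of $\sigma_0$. Then in every expressively complete KRF, the theories of $\Omega$ form a nonrecursive, hence infinite, set.*

*Proof.* If this set were recursive, deleting it would give Statement 3 of Theorem 1. Triviality would then be decidable. As in the proof of Theorem 4, so would generic satisfiability, contrary to Proposition 1. ∎

Implication is decidable in the guarded two-variable fragment, also with constants (Grädel 1999). If constants are banned from its queries, then $A[D]$ is a computable finite set for finite $A$, and Theorem 3 gives an irredundant expressively complete KRF. The failure in Corollary 3 is thus caused by the renaming of constants in queries.

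On the positive side, two classical classes remain decidable.

**Proposition 2.** *It is decidable, given a finite $C\subseteq\Delta$ and a relational sentence $\phi$ with prefix in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$, whether $\mathit{Inst}_C(\phi)$ is satisfiable. Equality is allowed.*

*Sketched Proof.* Unsatisfiability is r.e. We show that every satisfiable instance has a model with a finite description in $(\mathbb Q,<)$, so satisfiability is r.e. as well. The complete proof is in the appendix. ∎

Let $\Pi$ be a nonempty recursive set of quantifier prefixes that is closed under deleting quantifiers. Let $\mathscr Q_\Pi$ consist of the conjunctions of prenex sentences of $\sigma_Q$ with prefix in $\Pi$.

**Theorem 5.** *Suppose $\sigma_D$ has no CWA-predicate, and $\sigma_Q$ is relational with infinitely many predicates of each arity. There is an irredundant expressively complete KRF over $(\mathscr D,\mathscr Q_\Pi)$ iff*
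$$\Pi\subseteq\exists^*\forall^*\quad\text{or}\quad\Pi\subseteq\exists^*\forall\exists^*.$$
*This holds both with and without equality.*

*Proof.* The language $\mathscr Q_\Pi$ contains all ground atoms, so Theorem 4 applies in both directions. Each of the two displayed classes is effectively closed under conjunction, up to equivalence. Proposition 2 therefore gives the "if" direction.

If neither inclusion holds, then $\Pi$ contains $\forall\exists$, and it contains a prefix with two universal quantifiers. So it also contains $\forall\forall$, and Proposition 1 applies. ∎

For conjunctive queries and their unions, the signature may also be finite.

**Corollary 4.** *If $\sigma_Q$ is relational and $\mathscr Q$ consists of Boolean combinations of existential sentences, then there is an irredundant expressively complete KRF.*

*Proof.* By Theorem 3 and Lemma 1, it suffices to decide $A[D]\vDash\psi$ for finite $A$. Let $C$ be the set of constants in $D$ and $\psi$. The set $A[D]$ is closed under renamings that fix $C$ pointwise. Up to such renamings, the constants of a pair in $A$ can be mapped injectively into $\Delta$ in only finitely many ways. We can thus compute queries $\phi_1,\dots,\phi_r$ with $A[D]=\bigcup_j\mathit{Inst}_C(\phi_j)$.

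Now $A[D]\vDash\psi$ iff $\mathit{Inst}_C(\neg\psi\wedge\bigwedge_j\phi_j)$ is unsatisfiable. This sentence is effectively equivalent to an $\exists^*\forall^*$-sentence, so Proposition 2 applies. ∎

## Conclusions and Related Work

For extensible pairs of databases and queries, we have characterized when an expressively complete KRF can be irredundant. A closed-world predicate of positive arity always makes this possible. With open-world databases, it can fail for decidable query languages, although all repetition can still be confined to the trivial KB. Irredundancy has a price: by the proof of Corollary 2, an irredundant KRF is never universal.

Two cases are not settled here. We have no exact criterion for non-extensible pairs, where Example 1 shows that further obstacles arise. We also do not know whether the positive half of Theorem 5 holds over all finite signatures.

Enumeration without repetition goes back to Friedberg (1958). The closest result we know is due to Spreen (1990). It gives such an enumeration for the computable elements of an $\omega$-algebraic domain, provided that no compact element is maximal and that the compact elements have a one-to-one enumeration in which their order is r.e. Brodhead and Cenzer (2008) treat effectively closed subsets of Cantor space, which correspond to propositional theories. In both settings, equality of finitely generated objects is decidable. Theorem 3 is close to these results, but it permits a compact greatest element.

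Theorem 1 removes the decidability of equality, which fails in Corollary 1 for first-order queries. It replaces it by a condition that is also necessary. The proofs of Theorems 1–3 apply to any r.e. finitary closure operator on an infinite recursive set for which $\emptyset$ is nontrivial.

Several ingredients are borrowed. Splitting a family into two parts is in the spirit of Kummer (1990), and our use of heights follows Pour-El and Howard (1964). The operator $G$ is Lindenbaum's completion. For extensions of arithmetic, the impossibility of listing all consistent r.e. theories follows from Mostowski (1961).

Generic satisfiability is related to computation over sets with atoms. Klin et al. (2015) used Ramsey theory and ordered atoms to decide orbit-finite systems of finite constraints, which include the quantifier-free case of Proposition 2. The $\exists^*\forall^*$ case is a direct use of the same method. Undecidability is known for orbit-finite propositional formulas with infinite clauses (Healy and Klin 2026) and for the modal $\mu$-calculus with atoms (Klin and Łełyk 2019). Both allow infinite disjunctions, whereas Proposition 1 uses only renamings of one ordinary sentence. Our proof for $\exists^*\forall\exists^*$ combines indiscernibles (Ehrenfeucht and Mostowski 1956) with the three-colour arrangement of witnesses familiar from finite model constructions (Grädel, Kolaitis and Vardi 1997).

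## Appendix: Detailed Proofs

### Proofs in Section "Irredundant KRFs"

**Theorem 3.** *Suppose it is decidable, given a finite $A\subseteq\Omega$ and $x\in\Omega$, whether $x\in\mathit{cl}(A)$. Then there is an irredundant expressively complete KRF.*

*Proof.* Let $\mathcal P$ be the family of finitely generated KBs. Inclusion between its members is decidable. We represent each member by the least code of a finite generating set. These codes form a recursive set.

For a KB $K$, put $r_t(K):=\mathit{cl}(K\cap\{x_0,\dots,x_{t-1}\})$. For $P\in\mathcal P$, let the *height* $h(P)$ be the number of distinct KBs $r_t(P)$. It is computable, since the increasing sequence $r_t(P)$ reaches $P$.

*Claim.* If the KB $K$ is not finitely generated and $B\subseteq K$ is finite, then for every sufficiently large $k$ there is a $P\in\mathcal P$ with $B\subseteq P\subseteq K$ and $h(P)=k$.

Indeed, $r_u(r_t(K))$ equals $r_u(K)$ for $u\le t$, and equals $r_t(K)$ for $u\ge t$. So $h(r_t(K))$ counts the distinct members of $r_0(K),\dots,r_t(K)$. As $t$ grows, this number increases without bound, in steps of at most one. Since $B\subseteq r_t(K)$ for all large $t$, the claim follows.

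Partition the positive integers into uniformly recursive infinite sets $I_{n,b}$, for $n\in\mathbb N$ and $b\in\{0,1\}$. Put $\mathcal P_{n,b}:=\{P\in\mathcal P:h(P)\in I_{n,b}\}$. Choose $i$ such that $S_i=\{e:K_j\ne K_e\text{ for all }j<e\}$.

For each $n=\langle e,t\rangle$, we run a separate process that places *tokens* on members of $\mathcal P_{n,0}\cup\mathcal P_{n,1}$. Tokens move only to larger KBs, and a token denotes the union of the KBs it visits. One token, the *traveller*, visits KBs $P_0\subsetneq P_1\subsetneq\cdots$ contained in $K_e$.

At stage $s$, do nothing unless $s$ is the code of some $R\in\mathcal P_{n,0}\cup\mathcal P_{n,1}$. In that case, suppose $P_0,\dots,P_{j-1}$ have been defined. Test whether $R\in\mathcal P_{n,1}$, $n$ has not yet been cancelled, and some $P\in\mathcal P_{n,0}$ with code below $s$ satisfies the following conditions:

- $K_{e,j}\subseteq P\subseteq R$;
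- the coded generating set of $P$ is contained in $K_{e,s}$;
- $P_{j-1}\subsetneq P$, if $j>0$.

If the test fails, place a new token on $R$. If it succeeds, let $P_j$ be the least-coded such $P$, and move the token on $P_j$ to $R$. Then, if $j=0$, create the traveller on $P_0$. If $j>0$, move the traveller to $P_j$ and place a new token on $P_{j-1}$.

After stage $s$, every member of $\mathcal P_{n,0}\cup\mathcal P_{n,1}$ with code at most $s$ carries exactly one token. A token other than the traveller moves at most once, since it lands in $\mathcal P_{n,1}$. The traveller enters and leaves each KB at most once. Hence every member of $\mathcal P_{n,0}\cup\mathcal P_{n,1}$ is denoted by exactly one token.

The process denotes a further KB only if the test succeeds infinitely often. In that case $n$ is uncancelled, and the traveller denotes $\bigcup_jP_j=K_e$. This KB is not finitely generated, being the union of a strictly increasing chain.

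Conversely, suppose $n$ is uncancelled and $K_e$ is not finitely generated, but the test succeeds only $j$ times. The claim gives a $P\in\mathcal P_{n,0}$ with $K_{e,j}\subseteq P\subseteq K_e$ that properly contains $P_{j-1}$ if $j>0$. It also gives infinitely many $R\in\mathcal P_{n,1}$ containing $P$. For such an $R$ with a large enough code, the test succeeds again, a contradiction.

Each r.e. KB equals $K_e$ for exactly one uncancelled number $\langle e,t\rangle$. So the processes together denote every r.e. KB exactly once. One token is created for each code of a member of $\mathcal P$, so these codes can serve as the theories. The denotations are uniformly r.e., which completes the proof. ∎

### Proofs in Section "Open-World KRFs"

**Proposition 2.** *It is decidable, given a finite $C\subseteq\Delta$ and a relational sentence $\phi$ with prefix in $\exists^*\forall^*$ or $\exists^*\forall\exists^*$, whether $\mathit{Inst}_C(\phi)$ is satisfiable. Equality is allowed.*

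*Proof.* Unsatisfiability is r.e., so it suffices to show that satisfiability is r.e.

Replace the constants of $\phi$ outside $C$ by free variables $\bar v=(v_1,\dots,v_k)$. We work in the finite signature consisting of $C$ and the predicates of $\phi$. Index $\Delta\setminus C$ by $\mathbb Q$. A model of $\mathit{Inst}_C(\phi)$ then amounts to a structure with elements $(a_q)_{q\in\mathbb Q}$, not necessarily distinct, such that $\phi(a_{\bar q})$ holds for every repetition-free $\bar q\in\mathbb Q^k$.

Call such a model *symmetric* if $\mathrm{Aut}(\mathbb Q,<)$ acts on it by automorphisms, with $g\cdot a_q=a_{g(q)}$, and every element has a finite *support*. A support of an element is a set of rationals whose pointwise stabilizer fixes that element. An invariant set is *orbit-finite* if it is a union of finitely many orbits.

If an increasing $n$-tuple $\bar s$ lists a support of $o$, then $g(\bar s)\mapsto g\cdot o$ is a well-defined equivariant map from the increasing $n$-tuples onto the orbit of $o$. The orbits of $\mathbb Q^n$ are the finitely many order types. It follows that finite products of orbit-finite sets of finitely supported elements are orbit-finite.

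*Step 1: The existence of an orbit-finite symmetric model is r.e.* By the preceding observation, such a model is a quotient of a finite disjoint union of sets of increasing tuples. The preimages of equality, of the relations, of the constants in $C$ and of the graph of $q\mapsto a_q$ are invariant. They are therefore unions of order types, and the model has a finite description.

Whether a given description defines a model of $\mathit{Inst}_C(\phi)$ is expressed by a first-order sentence about $(\mathbb Q,<)$, and this is decidable. We can thus search through all descriptions.

It remains to show that every satisfiable instance has an orbit-finite symmetric model.

*Step 2: A symmetric model.* Expand a model by Skolem functions for $\phi(\bar v)$, so that the universal Skolem form $\phi^s(\bar v)$ holds at all the required tuples. By Ramsey's theorem and compactness, there is a structure in which $\phi^s(a_{\bar q})$ holds for all repetition-free $\bar q$ and the sequence $(a_q)$ is order-indiscernible.

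Let $\mathcal M$, with domain $M$, be the substructure generated by this sequence. It still satisfies these universal formulas. For every term $t$, put $g\cdot t(a_{\bar q}):=t(a_{g(\bar q)})$. By indiscernibility, this is a well-defined action by automorphisms, and it makes $\mathcal M$ symmetric.

Let $\exists\bar z$ be the leading existential block of $\phi$, and let $\bar z(\bar q)$ be its Skolem witnesses at $a_{\bar q}$. Let $B$ consist of the values of the constants in $C$, the elements $a_q$, and the entries of all the tuples $\bar z(\bar q)$. This set is invariant and orbit-finite. From now on we forget the Skolem functions.

If the prefix is in $\exists^*\forall^*$, the substructure induced on $B$ is the desired model.

*Step 3: The prefix $\exists^*\forall\exists^*$.* Write $\phi=\exists\bar z\,\forall x\,\exists y_1\cdots\exists y_m\,\psi$ with $\psi$ quantifier-free. A *block* is a triple $(E,u,Y)$ such that

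- $E\subseteq B$ contains the values of $C$, and $|E|\le|C|+k+|\bar z|+m+1$;
- $u\in E\cup(M\setminus B)$;
- $Y\subseteq M\setminus(B\cup\{u\})$ and $|Y|\le m$.

Blocks $(E,u,Y)$ and $(E,u',Y')$ are *similar* if the substructures induced on $E\cup\{u\}\cup Y$ and $E\cup\{u'\}\cup Y'$ have an isomorphism that fixes $E$ pointwise and sends $u$ to $u'$.

The possible sets $E$ form finitely many orbits, and each $E$ admits finitely many similarity classes. Choose one $E$ from each orbit and one block from each of its classes, and close under the group action. This gives an orbit-finite set $\mathcal B$ of blocks such that every block is similar to a member of $\mathcal B$.

For $\beta=(E,u,Y)\in\mathcal B$ and $\varepsilon\in\mathbb Z/3\mathbb Z$, introduce the *cell*
$$Y_{\beta,\varepsilon}:=\{(\beta,y,\varepsilon):y\in Y\}$$
of *colour* $\varepsilon$. Let $N$ be the disjoint union of $B$ and all cells. Define $p:N\to M$ by $p(b):=b$ for $b\in B$, and $p(\beta,y,\varepsilon):=y$.

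We define a structure $\mathcal N$ on $N$. The constants in $C$ and the elements $a_q$ are as in $\mathcal M$. The truth value of $R(\bar n)$ depends on the entries of $\bar n$ outside $B$:

1. If there are none, or all lie in one cell, use the value of $R(p(\bar n))$ in $\mathcal M$.
2. Suppose they consist of one element $w$ of colour $\varepsilon$, possibly repeated, and at least one element of a single cell $Y_{\beta,\varepsilon+1}$, where $\beta=(E,u,Y)$. Replace $w$ by $u$, apply $p$ to the other entries, and use the resulting value in $\mathcal M$.
3. Otherwise, $R(\bar n)$ is false.

Since there are three colours, the two colours in Rule 2 determine $\varepsilon$, and hence $w$ and $\beta$. So the rules are unambiguous. They are also invariant under the action $g\cdot(\beta,y,\varepsilon):=(g\cdot\beta,g\cdot y,\varepsilon)$. Every element of $N$ has a finite support, and $N$ is orbit-finite.

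To see that $\mathcal N$ is a model, fix a repetition-free $\bar q$ and an element $w\in N$. In $\mathcal M$, choose witnesses $y_1,\dots,y_m$ for $\psi$ at $\bar v=a_{\bar q}$, $\bar z=\bar z(\bar q)$ and $x=p(w)$. Let $E$ consist of the values of $C$, the entries of $a_{\bar q}$ and $\bar z(\bar q)$, and those of $p(w),y_1,\dots,y_m$ that lie in $B$. Put
$$Y:=\{y_1,\dots,y_m\}\setminus(B\cup\{p(w)\}).$$
The block $(E,p(w),Y)$ is similar to some $\beta=(E,u,Y')\in\mathcal B$. Let $\varepsilon$ be the colour of $w$, or $0$ if $w\in B$. Consider the bijection
$$E\cup\{w\}\cup Y_{\beta,\varepsilon+1}\longrightarrow E\cup\{u\}\cup Y'$$
that sends $w$ to $u$ and agrees with $p$ elsewhere. We check that it is an isomorphism of induced substructures.

If $w\in B$, then $w=u\in E$, and Rule 1 covers all atoms. If $w\notin B$, there are three kinds of atoms:

- Atoms without $w$ are covered by Rule 1.
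- Atoms with $w$ and an element of $Y_{\beta,\varepsilon+1}$ are covered by Rule 2.
- Atoms over $E\cup\{w\}$ take their values from $E\cup\{p(w)\}$ by Rule 1. These agree with the values over $E\cup\{u\}$ by similarity.

Composing the two isomorphisms transfers $y_1,\dots,y_m$ to witnesses for $\psi$ at $x=w$ in $\mathcal N$, while fixing $E$ pointwise. Thus $\mathcal N\models\phi(a_{\bar q})$ for every repetition-free $\bar q$, and $\mathcal N$ is the desired orbit-finite symmetric model. ∎
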